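\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exam}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{A necessary and sufficient condition for Stein's phenomenon in the estimation of a scale parameter and the entropy with unknown location}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the usual (best equivariant) estimator of a scale parameter $\sigma$, or of the entropy, can be improved in the presence of an unknown location $\mu$. The model is an arbitrary location-scale model with a density, and the loss $L(t)$ is convex in $t$ or in $\ln t$. Under moment conditions (three logarithmic moments for Brown's loss $(\ln t)^2$), the usual estimator is admissible if and only if there is a random vector $M$ such that it remains best scale equivariant when it is known that $\mu=\sigma M$. Otherwise a scale equivariant estimator has strictly smaller risk everywhere. For Brown's loss we give an explicit improvement. It shows that the usual estimator of the entropy is inadmissible for every sample size $n\ge2$ and every density that has either a finite mean or monotone tails. Admissible cases also occur. One is a two-point scale mixture whose degenerate model has an inadmissible usual estimator.
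\end{abstract}

{\footnotesize\noindent{\bf Keywords:} decision theory, admissibility, scale parameter, entropy, nuisance location, Brown's loss, scale mixture model}

\section{Introduction}\label{sec:intro}

The usual estimator of a normal variance ignores the sample mean, and \citet{Stein1964} discovered that it can be improved by using it. \citet{Brown1968} showed that neither normality nor squared error is responsible, by giving sufficient conditions for the same conclusion in general location-scale families. \citet{BZ1974}, \citet{Strawderman1974} and \citet{Kubokawa1994} then supplied the methods by which improved estimators have been built ever since. In a given model these methods typically rest on monotone likelihood ratio (mlr) properties.

The theory was carried over to scale mixtures by \citet{PK2005}, \citet{MS2013} and \citet{Kourouklis2026}. The last paper also observes that, since the Shannon or R\'enyi entropy equals $\ln\sigma$ plus a known constant, estimating it under a loss $L_0(u)$ is the same problem as estimating $\sigma$ under $L(t)=L_0(\ln t)$. In particular, squared error for the entropy corresponds to Brown's loss $L(t)=(\ln t)^2$.

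We consider data $(X,S,Z)$ of the form
\begin{equation}\label{model}
X=\mu+\sigma X_0,\qquad S=\sigma S_0 ,
\end{equation}
where $\mu\in\R^k$ and $\sigma>0$ are unknown. The law of $(X_0,S_0,Z)$ is known, $S_0>0$, and $Z$ is a Euclidean ancillary statistic, possibly absent. We assume that $(X_0,S_0)$ has a Lebesgue density given $Z$, but we assume no independence. Samples from any density, linear models with any error density, and scale mixtures of these can all be put in this form.

The equivariant estimators of $\ln\sigma$ are $\ln S+c(Z)$. We absorb the best $c(Z)$ into $S$. Thus the usual estimators of $\sigma$ and $\ln\sigma$ are $\delta_0=S$ and $\zeta_0=\ln S$, and
\begin{equation}\label{norm}
E[\psi(U)\mid Z]=0,\qquad\text{where } U=\ln S_0,\quad \psi=L_0'.
\end{equation}

The works above give sufficient conditions for $\zeta_0$ to be inadmissible. Our aim is to find out exactly when this happens. We know of no earlier necessary and sufficient condition for this problem.

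The answer, given in Section \ref{sec:criterion}, is that $\zeta_0$ is admissible if and only if there is a random vector $M$, independent of $(X_0,S_0,Z)$, such that
\begin{equation}\label{crit}
E\Big[\psi(U)\,\Big|\,\frac{M+X_0}{S_0},\,Z\Big]=0 .
\end{equation}
To interpret this, suppose we are told that $\mu=\sigma M$, with $M$ drawn from a known distribution. Only a scale problem remains, and $(X/S,Z)$ is ancillary in it. Condition \eqref{crit} says that the best scale equivariant estimator in this problem is still $\zeta_0$. The dimension of $\mu$ plays no role, and $M$ cannot in general be taken constant (Example \ref{ex:random}).

The proof that admissibility implies \eqref{crit} uses a separation argument, as do the general conditions for admissibility of \citet{Stein1955} and \citet{Farrell1968}. The new step is the treatment of large $\mu/\sigma$, which shows that the separating measure is finite. The converse is reduced to the admissibility of the best invariant estimator of a single location parameter, due to \citet{Blackwell1951}, \citet{Stein1959} and \citet{Brown1966}. For the related problem in which both the estimand and the nuisance parameters are locations, see \citet{Berger1976}.

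Section \ref{sec:entropy} is devoted to Brown's loss. Theorem \ref{thm:explicit} gives conditions under which
\[
\zeta_0-\frac{\varepsilon b}{\max\{b,\ln|X/S|\}}
\]
improves on $\zeta_0$. Theorem \ref{thm:sample} deduces that no equivariant estimator of the entropy is admissible for a sample of size $n\ge2$ from any density with a finite mean, or from any density with monotone tails. Many individual densities are of course covered by earlier results. Here no smoothness, boundedness or mlr condition is needed, and with monotone tails no moment is needed. Densities that have an infinite mean and non-monotone tails are not covered by this theorem.

Theorem \ref{thm:mixture} treats scale mixtures without mlr conditions. Some condition is needed, however. Example \ref{ex:dickman} is a mixture of the type studied by \citet{Kourouklis2026} in which $\zeta_0$ is admissible, although it is inadmissible in the corresponding degenerate model. Thus mixing can destroy Stein's phenomenon altogether.

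\section{Admissibility of the usual estimator of the scale parameter}\label{sec:criterion}

We work with estimators $\zeta$ of $\ln\sigma$ and the loss $L_0(\zeta-\ln\sigma)$. All statements apply equally to $\delta=e^\zeta$ under $L(\delta/\sigma)$ and to the entropy. We assume that $L_0$ is twice continuously differentiable, that $L_0(0)=\psi(0)=0$, and that $L(t)=L_0(\ln t)$ is strictly convex either in $\ln t$ or in $t$. Put $\gamma(g)=g$ in the first case and $\gamma(g)=e^g-1$ in the second. In both cases $\psi(u)$ has the sign of $u$, and
\begin{equation}\label{bregman}
D(u,g)=L_0(u+g)-L_0(u)-\gamma(g)\psi(u)
\end{equation}
is positive for $g\ne0$ and increases as $g$ moves away from $0$. We assume that $\zeta_0$ has finite risk. By \eqref{norm} and \eqref{bregman} it is the best equivariant estimator.

Write $E[Y;B]=E[Y1_B]$, and set
\[
W=X/S,\qquad W_m=(m+X_0)/S_0,\qquad \ell(x)=\ln(1+|x|).
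\]
Thus $W=W_m$ when $\mu/\sigma=m$. Let
\[
\Lambda=1+|U|+\ell(X_0),\qquad \Gamma(u)=\sup_{|a|\le1}|L_0''(u+a)|.
\]
We shall use the following moment conditions.
\begin{description}
\item (M1) $E\big[\Lambda^2\{|\psi(U)|+\Gamma(U)\}\big]<\infty$.
\item (M2) $E\big[|U|\{L_0(U)+|\gamma(U)\psi(U)|\}\big]<\infty$.
\end{description}
For Brown's loss both follow from $E\Lambda^3<\infty$. For the entropy loss $t-\ln t-1$ both follow from $E[\Lambda^2(1+S_0)]<\infty$.

\begin{thm}\label{thm:inadm}
Assume (M1). If no $M$ satisfies \eqref{crit}, then there is a bounded function $\varphi$ such that $\zeta_0-\varphi(W,Z)$ has strictly smaller risk than $\zeta_0$ at every $(\mu,\sigma)$.
\end{thm}

\begin{proof}
For bounded $\varphi$ put $T\varphi(m)=E[\psi(U)\varphi(W_m,Z)]$. This is the first-order decrease in risk in the direction $-\varphi$. We begin by studying it for large $m$.

Let $\eta_m=\ell(m)-\ell(W_m)$. We have
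\begin{align*}
1+|W_m|&\le(1+|m|)(1+|X_0|)\max(1,1/S_0),\\
1+|m|&\le(1+|W_m|)(1+|X_0|)\max(1,S_0),
\end{align*}
so $|\eta_m|\le\Lambda-1$. Also $\eta_m\to U$ as $|m|\to\infty$. For $b\ge1$ define
\[
\varphi_b(w)=\frac{b}{b+\ell(w)},\qquad
r_{m,b}=\frac{b+\ell(m)}{b+\ell(W_m)}=1+\frac{\eta_m}{b+\ell(W_m)} .
\]
Then $0<r_{m,b}\le\Lambda$, and $\sup_b|r_{m,b}-1|\to0$ as $|m|\to\infty$. Since $E\psi(U)=0$, we may subtract the constant $\varphi_b(m)$ from $\varphi_b(W_m)$. This gives
\begin{equation}\label{Tphib}
T\varphi_b(m)=\frac{b}{(b+\ell(m))^2}\,\kappa(m,b),\qquad
\kappa(m,b)=E[\psi(U)\,\eta_m\,r_{m,b}].
\end{equation}
By (M1) and dominated convergence,
\begin{equation}\label{kappa}
|\kappa(m,b)|\le C_0:=E[\Lambda^2|\psi(U)|],\qquad
\lim_{|m|\to\infty}\ \sup_{b\ge1}|\kappa(m,b)-\kappa|=0,
\end{equation}
where $\kappa=E[U\psi(U)]>0$.

Next let $\varphi(w,z)=f(w)1_B(z)$, with $f$ continuous and compactly supported and $B$ a Borel set. If $\ell\le K$ on the support of $f$, then $f(W_m)\ne0$ forces $1+\ell(m)\le K+\Lambda$. Hence, as $|m|\to\infty$,
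\[
(1+\ell(m))^2|T\varphi(m)|\le \|f\|_\infty\,
E\big[(K+\Lambda)^2|\psi(U)|;\ K+\Lambda\ge1+\ell(m)\big]\to0 .
\]

Let $\mathcal V$ be the linear span of the functions $\varphi_b$ and $f1_B$. For $\varphi\in\mathcal V$, the function $\widetilde T\varphi=(1+\ell)^2T\varphi$ is continuous on $\R^k$. By the above it extends continuously to the one-point compactification $\Omega=\R^k\cup\{\infty\}$, with
\[
\widetilde T\varphi_b(\infty)=b\kappa,\qquad \widetilde T(f1_B)(\infty)=0 .
\]

Suppose first that $\widetilde T\varphi>0$ on $\Omega$ for some $\varphi\in\mathcal V$. Then $\widetilde T\varphi\ge c>0$ by compactness. Moreover, for some constant $C$,
\[
|\varphi(W_m,Z)|\le\frac{C}{1+\ell(W_m)}\le\frac{C\Lambda}{1+\ell(m)} .
\]
If $0<\varepsilon\le1/\|\varphi\|_\infty$, Taylor's formula shows that the risk of $\zeta_0-\varepsilon\varphi$ minus that of $\zeta_0$ is at most
\[
-\varepsilon T\varphi(m)+\tfrac12\varepsilon^2E[\Gamma(U)\varphi(W_m,Z)^2]
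\le\frac{-\varepsilon c+\frac12\varepsilon^2C^2E[\Lambda^2\Gamma(U)]}{(1+\ell(m))^2}.
\]
For small $\varepsilon$ this is negative for all $m$, which is the conclusion of the theorem.

Suppose instead that there is no such $\varphi$. We show that \eqref{crit} then has a solution. The subspace $\widetilde T\mathcal V$ of $C(\Omega)$ misses the open convex cone of strictly positive functions. By the Hahn--Banach and Riesz theorems, there is a probability measure $\nu$ on $\Omega$ with $\int\widetilde T\varphi\,d\nu=0$ for all $\varphi\in\mathcal V$. Since $\widetilde T\varphi_1(\infty)>0$, $\nu$ is not concentrated at $\infty$. Therefore $\pi(dm)=(1+\ell(m))^2\nu(dm)$ is a nonzero measure on $\R^k$, finite on bounded sets, and
\begin{equation}\label{annih}
\int T(f1_B)\,d\pi=0,\qquad \int T\varphi_b\,d\pi=-b\kappa\,\nu(\{\infty\})\le0 .
\end{equation}

By \eqref{kappa}, choose $a$ so that $\kappa(m,b)\ge\kappa/2$ whenever $|m|\ge a$ and $b\ge1$. Multiplying the second relation in \eqref{annih} by $b$ and using \eqref{Tphib}, we get
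\[
\frac\kappa2\int_{|m|\ge a}\frac{b^2}{(b+\ell(m))^2}\,\pi(dm)\le C_0\,\pi\{|m|<a\}.
\]
Letting $b\to\infty$ shows that $\pi$ is finite. Let $M$ have the law $\pi/\pi(\R^k)$. The first relation in \eqref{annih} now says that $E[\psi(U)f(W_M)1_B(Z)]=0$ for all $f$ and $B$, and this is \eqref{crit}.
\end{proof}

The converse requires a lemma on one-dimensional location problems. It is a version of the theorem of \citet{Brown1966}, and the two-stage argument is that of \citet{Blackwell1951} and \citet{Brown1966}. We include the proof because (M2) is the only moment condition we wish to impose.

\begin{lem}\label{lem:location}
Assume (M2), and let $A$ be a random vector with $E[\psi(U)\mid A]=0$. If a measurable function $g$ satisfies
\[
EL_0\big(U+g(\theta+U,A)\big)\le EL_0(U)\qquad\text{for all }\theta\in\R,
\]
then $g(v,A)=0$ almost surely, for almost every $v$.
\end{lem}

\begin{proof}
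Put $N(v)=L_0(U+g(v,A))-L_0(U)$, so that $N(v)\ge-L_0(U)$. Let
\[
\Delta(v)=EN(v),\qquad J_r(v)=E[N(v);\,|v-U|\le r],
\]
\[
\chi(\lambda)=E[L_0(U)+|\gamma(U)\psi(U)|;\,|U|\ge\lambda].
\]
Conditioning on $A$ gives $\Delta(v)=ED(U,g(v,A))\in[0,\infty]$. By (M2), $\int_0^\infty\chi<\infty$. Integrating the hypothesis over $|\theta|\le r$ and substituting $v=\theta+U$ gives
\begin{equation}\label{intJ}
\int J_r(v)\,dv\le0 .
\end{equation}

We claim that
\begin{equation}\label{Jbound}
J_r(v)\ge-\chi\big(\big|r-|v|\big|\big).
\end{equation}
For $|v|\ge r$ this holds because $|v-U|\le r$ implies $|U|\ge|v|-r$. For $|v|<r$ put $\lambda=r-|v|$ and condition on $A$, so that $g=g(v,A)$ is a constant.

Suppose $g\ge0$. Let $g'=\min(g,\lambda)$ and $F=\{|v-U|\le r,\ U\ge-\lambda\}$. On $F$ we have $L_0(U+g)\ge L_0(U+g')$, because $L_0$ increases on $[0,\infty)$. Hence $N(v)\ge\gamma(g')\psi(U)$ on $F$. Since $F$ contains $\{|U|\le\lambda\}$,
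\[
E[\psi(U);F\mid A]=-E[\psi(U);F^c\mid A]\ge-E[\psi(U);U>\lambda\mid A].
\]
Also $0\le\gamma(g')\le\gamma(U)$ when $U>\lambda$. Using $N(v)\ge-L_0(U)$ on $\{U<-\lambda\}$, we obtain
\[
E[N(v);|v-U|\le r\mid A]\ge-E[L_0(U)+|\gamma(U)\psi(U)|;\,|U|>\lambda\mid A].
\]
For $g<0$ the same bound follows with $g'=\max(g,-\lambda)$ and $F=\{|v-U|\le r,\ U\le\lambda\}$. This proves \eqref{Jbound}.

For $K\ge0$, \eqref{intJ} and \eqref{Jbound} give
\[
\int_{|v|<r-K}\{J_r(v)+\chi(r-|v|)\}\,dv\le4\int_K^\infty\chi+\int_{||v|-r|\le K}EN(v)^-\,dv .
\]
The integrand on the left is nonnegative, and its lower limit as $r\to\infty$ is at least $\Delta(v)$. By Fatou's lemma,
\begin{equation}\label{fatou}
\int\Delta(v)\,dv\le4\int_K^\infty\chi+\liminf_{r\to\infty}\int_{||v|-r|\le K}EN(v)^-\,dv .
\end{equation}

Taking $K=0$ shows that $\Delta$ is integrable. Consequently, for fixed $K$, $D(U,g(\pm r+x,A))\to0$ in measure with respect to $dx\times P$ on $|x|\le K$. By the properties of $D$, the same is true of $g(\pm r+x,A)$, and hence of $N(\pm r+x)$. As $N^-\le L_0(U)$, the last term in \eqref{fatou} vanishes. Letting $K\to\infty$ gives $\Delta=0$ almost everywhere, and the lemma follows.
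\end{proof}

\begin{thm}\label{thm:main}\textit{(the criterion)}
Assume (M1) and (M2). The following are equivalent.

(a) $\zeta_0$ is admissible among all estimators.

(b) No scale equivariant estimator has strictly smaller risk than $\zeta_0$ at every $(\mu,\sigma)$.

(c) Some random vector $M$, independent of $(X_0,S_0,Z)$, satisfies \eqref{crit}.
\end{thm}

\begin{proof}
Clearly (a) implies (b), and (b) implies (c) by Theorem \ref{thm:inadm}.

Assume (c), and let the risk of $\zeta(X,S,Z)$ be everywhere at most $EL_0(U)$. A randomized estimator is covered by including the randomizing variable in $Z$. Fix $x\in\R^k$, take $\sigma=e^\theta$ and $\mu=x+\sigma M$, and average the risk inequality over $M$. The data are then $S=e^{\theta+U}$, $X=x+SW_M$ and $Z$. So Lemma \ref{lem:location} applies with $A=(W_M,Z)$ and
\[
g(v,(w,z))=\zeta(x+e^vw,e^v,z)-v .
\]
It gives
\[
\int P\{\zeta(x+e^vW_M,e^v,Z)\ne v\}\,dv=0\qquad\text{for every }x .
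\]
Integrating over $x$, and using the translation invariance of Lebesgue measure, we get
\[
\iint P\{\zeta(x,e^v,Z)\ne v\}\,dx\,dv=0 .
\]
Since $(X,S)$ has a density given $Z$, $\zeta=\zeta_0$ almost surely under every $(\mu,\sigma)$. Thus (a) holds.
\end{proof}

In the following examples (M1) and (M2) are assumed, and there is no $Z$.

\begin{exam}[\textbf{scale mixtures with independent components}]\label{ex:indep}
Let $X_0=\rho X'$ and $S_0=\rho S'$, where $\rho>0$, $X'$ and $S'$ are independent, and $X'$ and $S'$ have densities. Suppose that $\rho$ is constant (the degenerate model), or that the density of $X'$ is symmetric with convex level sets. Then $\zeta_0$ is inadmissible, whatever the laws of $S'$ and $\rho$.

Indeed, for any $M$ let
\[
q(\rho,S')=E\Big[\frac1{1+|W_M|}\,\Big|\,\rho,S'\Big],\qquad W_M=\frac{M/\rho+X'}{S'} .
\]
This function is strictly increasing in $S'$. If $\rho$ is not constant, it is nondecreasing in $\rho$ by the inequality of \citet{Anderson1955}. When $L$ is convex in $\ln t$, $\psi$ is increasing. The covariance inequality, applied first in $S'$ and then in $\rho$, gives $E[\psi(U)q]>0$. When $L$ is convex in $t$, write $\psi(U)=\rho S'L'(\rho S')$ and argue in the same way under the law weighted by $\rho S'$, which preserves independence. In both cases \eqref{crit} fails.
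\end{exam}

\begin{exam}[\textbf{errors of opposite signs}]\label{ex:gamma}
Let $Y_1=\mu+\sigma\rho G_1$ and $Y_2=\mu-\sigma\rho G_2$. Here $G_1,G_2$ are independent gamma variables with unit scale, and $\rho$ is any independent mixing variable. Take $X=Y_1$ and $S$ proportional to $Y_1-Y_2$. Then $W_0$ is proportional to $G_1/(G_1+G_2)$, which is independent of $S_0$. Thus \eqref{crit} holds with $M=0$, and $\zeta_0$ is admissible.
\end{exam}

\begin{exam}[\textbf{a case where $M$ must be random}]\label{ex:random}
Let $S_0$ have a density on $[s_0,s_1]\subset(0,\infty)$. Given $S_0$, let $X_0\sim N(0,\alpha+\beta S_0^2)$, where $\beta>0$ and $\alpha>-\beta s_0^2$. Then $\zeta_0$ is admissible if and only if $\alpha\le0$.

If $\alpha\le0$, take $M\sim N(0,-\alpha)$. Then $W_M\sim N(0,\beta)$ independently of $S_0$, so \eqref{crit} holds. If $\alpha>0$, let $X'\sim N(0,\alpha)$ be independent of $(M,S_0)$. Then
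\[
E[\psi(U)e^{itW_M}]=e^{-\beta t^2/2}E[\psi(U)e^{it(M+X')/S_0}].
\]
So \eqref{crit} would also hold for the model $(X',S_0)$, contrary to Example \ref{ex:indep}.

For $\alpha<0$ no constant $M=m$ satisfies \eqref{crit}. Indeed,
\[
E[\psi(U)W_m]=mE[\psi(U)S_0^{-1}],\qquad E[\psi(U)W_0^2]=\alpha E[\psi(U)S_0^{-2}],
\]
and $E[\psi(U)S_0^{-j}]=E[\psi(U)(S_0^{-j}-1)]<0$ for $j=1,2$. In particular, $\zeta_0$ can be improved whenever $\mu$ is known, although it is admissible when $\mu$ is unknown.
\end{exam}

\section{Estimation of the entropy under Brown's loss}\label{sec:entropy}

In this section $L_0(u)=u^2$, so that $E[U\mid Z]=0$ and the risk of $\zeta_0$ is $EU^2$. We construct an improved estimator directly, and we do not assume (M1) or (M2). Instead we use the following conditions, with the same $d>0$ in both.
\begin{description}
\item (C1) There are sets $I_1,I_2\subset\R^k$, at positive distance from each other, such that $\liminf_{s\downarrow0}s^{-d}P(X_0\in I_j,\ S_0<s)>0$ for $j=1,2$.
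\item (C2) $E[1+U^+;\ |X_0|>w\max(1,S_0)]=O(w^{-d})$ as $w\to\infty$.
\end{description}
A large value of $|W|$ can arise because $S_0$ is small or because $X_0$ is large. The two conditions ensure that the first cause prevails.

\begin{thm}\label{thm:explicit}
Assume $EU^2<\infty$, (C1) and (C2). For every sufficiently large $b$ there is $\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$,
\begin{equation}\label{improved}
\zeta=\zeta_0-\frac{\varepsilon b}{\max\{b,\ln|W|\}}
\end{equation}
has strictly smaller risk than $\zeta_0$ at every $(\mu,\sigma)$.
\end{thm}

\begin{proof}
Following the idea of \citet{Brown1968} and \citet{BZ1974}, we build the correction from indicators of the sets $\{|W|\le w\}$. Put
\[
F(m,w)=E[U;\,|W_m|\le w]=-E[U;\,|m+X_0|>wS_0].
\]
Since $EU=0$ and $U$ is not constant, we can choose $\delta\in(0,1/2)$ with $P(S_0>1+\delta)>0$. We estimate $F$ in three ranges, for all $w$ exceeding a constant $w_0$.

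\emph{(i) If $|m|\le(1-\delta)w$, then $F(m,w)>0$.} We use the second expression for $F$. Let $2\eta$ be the distance between $I_1$ and $I_2$. One of these sets, say $I_j$, is at distance at least $\eta$ from $-m$. On $\{X_0\in I_j,\ S_0<\eta/w\}$ we have $|m+X_0|>wS_0$ and $-U>\ln(w/\eta)$. By (C1), the region $U<0$ therefore contributes at least $c\,w^{-d}\ln(w/\eta)$, with $c>0$ independent of $m$. In the region $U>0$, the inequality $|m+X_0|>wS_0$ implies $|X_0|>\delta wS_0=\delta w\max(1,S_0)$. By (C2) this region contributes $O(w^{-d})$, uniformly in $m$. The logarithm makes the sum positive.

\emph{(ii) If $(1-\delta)w\le|m|\le(1+\delta)w$, then $F(m,w)\ge c_1>0$.} Put $r=|m|/w$. The events $\{|W_m|\le w\}$ and $\{S_0\ge r\}$ differ only where $|S_0-r|\le|X_0|/w$. Hence
\[
\big|F(m,w)-E[U;S_0\ge r]\big|\le E[|U|;|X_0|>\sqrt w\,]+\sup_rE[|U|;|S_0-r|\le1/\sqrt w\,].
\]
This tends to $0$ as $w\to\infty$, because $S_0$ has no atoms. For $1\le r\le1+\delta$ we have
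\[
E[U;S_0\ge r]\ge E[U;S_0>1+\delta]>0 .
\]
For $1-\delta\le r\le1$ we have, by (C1),
\[
E[U;S_0\ge r]=E[|U|;S_0<r]\ge E[|U|;S_0<1/2]>0 .
\]

\emph{(iii) If $|m|\ge(1+\delta)w$, then $F(m,w)\ge-C|m|^{-d/2}$.} If $U<0$ and $|W_m|\le w$, then $|X_0|>|m|-w\ge\delta|m|/2$ and $\max(1,S_0)=1$. The bound follows from the Cauchy--Schwarz inequality and (C2).

Now let $b\ge\max(1,\ln w_0)$ and $\varphi(w)=b/\max\{b,\ln|w|\}$. Since
\[
\varphi(w)=\int_b^\infty1\{|w|\le e^y\}\,by^{-2}\,dy,
\]
we have
\begin{equation}\label{flux}
E[U\varphi(W_m)]=\int_b^\infty F(m,e^y)\,by^{-2}\,dy .
\end{equation}
If $|m|\le(1+\delta)e^b$, the integrand is positive by (i) and (ii). Otherwise put $t=\ln|m|>b$. We use (ii) on $t-\ln(1+\delta)\le y\le t$, positivity for larger $y$, and (iii) for smaller $y$. This gives
\[
E[U\varphi(W_m)]\ge\frac{c_1b\ln(1+\delta)}{t^2}-Ce^{-dt/2}\ge\frac{c_1\ln(1+\delta)}{2t^2},
\]
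provided $b$ is large enough. Fix such a $b$. The left side of \eqref{flux} is continuous in $m$, so for some $c_2>0$
\begin{equation}\label{first}
E[U\varphi(W_m)]\ge\frac{c_2}{(1+\ell(m))^2}\qquad\text{for all }m .
\end{equation}

It remains to bound the second moment. For large $|m|$,
\[
E\varphi(W_m)^2\le4b^2/t^2+P(|W_m|<|m|^{1/2}).
\]
On the last event, either $U>t/4$, or $S_0\le|m|^{1/4}$ and $|m+X_0|<|m|^{3/4}$. In the latter case $|X_0|>|m|/2\ge\frac12|m|^{3/4}\max(1,S_0)$. By Chebyshev's inequality and (C2), the probability is at most $16EU^2/t^2+O(|m|^{-3d/4})$. As $\varphi\le1$, it follows that
\begin{equation}\label{second}
E\varphi(W_m)^2\le\frac{C_2}{(1+\ell(m))^2}\qquad\text{for all }m .
\end{equation}
The risk of $\zeta$ minus that of $\zeta_0$ is $-2\varepsilon E[U\varphi(W_m)]+\varepsilon^2E\varphi(W_m)^2$. By \eqref{first} and \eqref{second}, it is negative for $0<\varepsilon<2c_2/C_2$.
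\end{proof}

We now turn to samples. Let $Y_i=\mu+\sigma\xi_i$, $i=1,\dots,n$, where the $\xi_i$ are independent with known densities $f_i$. Put $f^*(x)=\prod_if_i(x)$. We say that the errors \emph{overlap} if $f^*>0$ on a set of positive Lebesgue measure. Identically distributed errors always overlap.

\begin{thm}\label{thm:sample}\textit{(independent observations)}
Let $n\ge2$ and let the errors overlap. Assume one of the following.

(a) $E|\xi_i|<\infty$ for every $i$.

(b) For some $a>0$, every $f_i$ is nonincreasing on $[a,\infty)$ and nondecreasing on $(-\infty,-a]$.

\noindent Then no location-scale equivariant estimator of $\ln\sigma$, or of the entropy, is admissible under squared error.
\end{thm}

\begin{proof}
An equivariant estimator with infinite risk is dominated by any constant. So we may assume that the best one, $\zeta_0$, has finite risk, and it suffices to improve on $\zeta_0$.

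Let $R$ and $R_0$ be the ranges of the $Y_i$ and of the $\xi_i$. Put $X=Y_1$ and $Z=((Y_i-Y_1)/R)_{i\le n}$. In polar coordinates, the law of $(X_0,R_0,Z)$ is
\begin{equation}\label{polar}
r^{n-2}\prod_if_i(x+rz_i)\,dx\,dr\,\omega(dz),
\end{equation}
where $\omega$ is a finite measure and $|z_i|\le1$. We have $S=Re^{c(Z)}$ with $c(Z)=-E[\ln R_0\mid Z]$. Choose $K$ so that $B=\{z:|c(z)|\le K\}$ has positive probability. Then $\omega(B)>0$.

We verify (C1) and (C2), with $d=n-1$, for the model conditioned on $Z\in B$. Using \eqref{improved} when $Z\in B$, and $\zeta_0$ otherwise, then gives a strictly smaller risk everywhere.

For (C1), choose disjoint compact intervals $I_1,I_2$ with $\int_{I_j}f^*>0$. As $r\to0$, $f_i(\cdot+rz_i)\to f_i$ in $L^1$, and hence in measure. By \eqref{polar} and Fatou's lemma,
\[
\liminf_{s\downarrow0}s^{1-n}P(X_0\in I_j,\ S_0<s,\ Z\in B)
\ge\frac{e^{-K(n-1)}}{n-1}\,\omega(B)\int_{I_j}f^*>0 .
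\]

For (C2), note that $e^{-K}\le S_0/R_0\le e^K$ when $Z\in B$. It is therefore enough to show that
\[
Q(w)=E[1+\ln^+R_0;\ |\xi_1|>w\max(1,R_0)]=O(w^{1-n}).
\]
Let $w\ge8$, and split the event according to $2^jw<|\xi_1|\le2^{j+1}w$, $j\ge0$. On the $j$th part, $R_0\le2^{j+1}$ and $1+\ln^+R_0\le j+2$. Moreover, all the $\xi_i$ have the sign of $\xi_1$ and exceed $x_j=2^{j-1}w$ in absolute value.

Under (a), Markov's inequality gives
\begin{equation}\label{markov}
Q(w)\le\sum_j(j+2)\prod_iP(|\xi_i|>x_j)=O(w^{-n}).
\end{equation}

Under (b), take also $w\ge4a$. We consider $\xi_1>0$, the other sign being treated in the same way. By monotonicity, the $j$th part has probability at most
\[
2^jw\,(2^{j+2})^{n-1}f^*(x_j)=C\,w^{1-n}x_j^nf^*(x_j).
\]
We have $j+2\le\log_2x_j$, and $f^*\ge f^*(x_j)$ on $[x_j/2,x_j]$. So the contribution to $Q(w)$ is at most
\[
C'w^{1-n}\int_{w/4}^\infty x^{n-1}f^*(x)\ln x\,dx .
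\]
This integral is finite because $\zeta_0$ has finite risk. Indeed, $\ln^+R_0\le|U|+K$ when $Z\in B$. Restricting \eqref{polar} to $r\ge a$ and $2r\le x\le3r$, where $r\le x+rz_i\le4r$, we obtain
\[
\infty>E[\ln^+R_0;Z\in B]\ge\omega(B)\int_a^\infty r^{n-1}f^*(4r)\ln^+r\,dr .
\]
Thus (C2) holds in both cases.
\end{proof}

\begin{rem}
Part (b) includes every unimodal density. In particular it includes i.i.d.\ samples from the Cauchy, Student, stable and Lomax distributions. Such samples are not covered by scale mixture models with a single mixing variable common to all observations. The overlap condition cannot be dropped: Example \ref{ex:gamma} with $\rho=1$ satisfies both (a) and (b).
\end{rem}

The same estimator applies to the scale mixtures of Example \ref{ex:indep}, now without any assumption on the shape of the density of $X'$.

\begin{thm}\label{thm:mixture}\textit{(scale mixtures)}
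Let $(X_0,S_0)=\rho(X',S')$, where $\rho>0$, $X'$ and $S'$ are independent, and $X'$ and $S'$ have densities. Assume that $\ln\rho$ and $\ln S'$ have finite variances. Assume also that, for some $c,C,d>0$,
\[
cs^d\le P(S'<s)\le Cs^d\quad(0<s\le1),\qquad E[|X'|^d\ln(2+|X'|)]<\infty .
\]
Then the conclusion of Theorem \ref{thm:explicit} holds.
\end{thm}

\begin{proof}
Choose disjoint closed balls $I_1',I_2'$, each having positive probability under the law of $X'$. Choose a compact interval $J\subset(0,\infty)$ with $P(\rho\in J)>0$, so short that the sets $I_j=\{rx:r\in J,\ x\in I_j'\}$ are at positive distance. Then
\[
P(X_0\in I_j,\ S_0<s)\ge P(\rho\in J)\,P(X'\in I_j')\,P(S'<s/\max J),
\]
which gives (C1).

For $w\ge1$, the event in (C2) implies $S'<|X'|/w$, and then $U^+\le|\ln\rho|+\ln^+|X'|$. We may take $C\ge1$, so that $P(S'<s)\le Cs^d$ for all $s>0$. The expectation in (C2) is then at most
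\[
Cw^{-d}E\big[(1+E|\ln\rho|+\ln^+|X'|)\,|X'|^d\big]=O(w^{-d}).\qedhere
\]
\end{proof}

By Example \ref{ex:indep}, the usual estimator is inadmissible in the degenerate model whenever (M1) holds. In view of the reduction to the degenerate model that \citet{Kourouklis2026} obtains under monotonicity conditions, one might expect this to survive mixing in general. It does not.

\begin{exam}[\textbf{a scale mixture in which the usual estimator is admissible}]\label{ex:dickman}
Let $V$ have the Dickman distribution. This is the law of $\Xi_1+\Xi_1\Xi_2+\cdots$, where the $\Xi_i$ are independent and uniform on $(0,1)$. It has a density and moments of all orders. Also $V$ has the same law as $\Xi(1+V)$ with $\Xi$ uniform and independent of $V$. Hence, for purely imaginary $s$,
\begin{equation}\label{dickman}
EV^s=\frac{E(1+V)^s}{1+s}.
\end{equation}

Let $S'$ have the Pareto density $2x^{-3}$ on $x>1$, and let $J$ equal $0$ or $1$ with probability $1/2$ each. Take $V$, $S'$ and $J$ independent, and put
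\[
\rho=e^J,\qquad X'=1+(1-e^{-1})V,\qquad X_0=\rho X',\qquad S_0=\rho S'/e .
\]
The factor $1/e$ is the normalization \eqref{norm}, since $U=J+\ln S'-1$ has mean zero. Clearly $E\Lambda^3<\infty$.

Take $M=-1$. Then $W_M=(e-1)(J+V)/S'$. The variable $\ln S'$ is exponential with mean $1/2$, so for purely imaginary $s$
\[
E[S'^{-s}\ln S']=\frac{2}{(2+s)^2},\qquad
E[S'^{-s}(\ln S'-1)]=-\frac{2(1+s)}{(2+s)^2}.
\]
Conditioning on $J$ and using \eqref{dickman}, we get
\[
E[U\,W_M^{\,s}]=\frac{(e-1)^s}{(2+s)^2}\Big\{E(1+V)^s-(1+s)EV^s\Big\}=0 .
\]
By uniqueness of Fourier transforms, $E[U\mid W_M]=0$. Theorem \ref{thm:main} shows that the usual estimator of the entropy is admissible. In the degenerate model with the same $X'$ and $S'$, it is inadmissible by Example \ref{ex:indep}.
\end{exam}

We have not decided whether some i.i.d.\ density, necessarily with infinite mean and non-monotone tails, makes the usual estimator of the entropy admissible. When $E\Lambda^3<\infty$, Theorem \ref{thm:main} reduces this question to whether \eqref{crit} has a solution.

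\begin{thebibliography}{99}

\bibitem[Anderson(1955)]{Anderson1955}
Anderson, T.~W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 170--176.

\bibitem[Berger(1976)]{Berger1976}
Berger, J.~O. (1976). Admissibility results for generalized Bayes estimators of coordinates of a location vector. \emph{Ann. Statist.} 4, 334--356.

\bibitem[Blackwell(1951)]{Blackwell1951}
Blackwell, D. (1951). On the translation parameter problem for discrete variables. \emph{Ann. Math. Statist.} 22, 393--399.

\bibitem[Brewster and Zidek(1974)]{BZ1974}
Brewster, J.~F. and Zidek, J.~V. (1974). Improving on equivariant estimators. \emph{Ann. Statist.} 2, 21--38.

\bibitem[Brown(1966)]{Brown1966}
Brown, L.~D. (1966). On the admissibility of invariant estimators of one or more location parameters. \emph{Ann. Math. Statist.} 37, 1087--1136.

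\bibitem[Brown(1968)]{Brown1968}
Brown, L.~D. (1968). Inadmissibility of the usual estimators of scale parameters in problems with unknown location and scale parameters. \emph{Ann. Math. Statist.} 39, 29--48.

\bibitem[Farrell(1968)]{Farrell1968}
Farrell, R.~H. (1968). On a necessary and sufficient condition for admissibility of estimators when strictly convex loss is used. \emph{Ann. Math. Statist.} 39, 23--28.

\bibitem[Kourouklis(2026)]{Kourouklis2026}
Kourouklis, S. (2026). Brown's loss function and estimation of the scale parameter and the entropy in scale mixture models with unknown location. arXiv:2610.13460.

\bibitem[Kubokawa(1994)]{Kubokawa1994}
Kubokawa, T. (1994). A unified approach to improving equivariant estimators. \emph{Ann. Statist.} 22, 290--299.

\bibitem[Maruyama and Strawderman(2013)]{MS2013}
Maruyama, Y. and Strawderman, W.~E. (2013). Improved robust Bayes estimators of the error variance in linear models. \emph{J. Statist. Plann. Inference} 143, 1091--1097.

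\bibitem[Petropoulos and Kourouklis(2005)]{PK2005}
Petropoulos, C. and Kourouklis, S. (2005). Estimation of a scale parameter in mixture models with unknown location. \emph{J. Statist. Plann. Inference} 128, 191--218.

\bibitem[Stein(1955)]{Stein1955}
Stein, C. (1955). A necessary and sufficient condition for admissibility. \emph{Ann. Math. Statist.} 26, 518--522.

\bibitem[Stein(1959)]{Stein1959}
Stein, C. (1959). The admissibility of Pitman's estimator of a single location parameter. \emph{Ann. Math. Statist.} 30, 970--979.

\bibitem[Stein(1964)]{Stein1964}
Stein, C. (1964). Inadmissibility of the usual estimator for the variance of a normal distribution with unknown mean. \emph{Ann. Inst. Statist. Math.} 16, 155--160.

\bibitem[Strawderman(1974)]{Strawderman1974}
Strawderman, W.~E. (1974). Minimax estimation of powers of the variance of a normal population under squared error loss. \emph{Ann. Statist.} 2, 190--198.

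\end{thebibliography}

\end{document}
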